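# Data-enabled moving horizon estimation for detectable Lipschitz systems: removing the offset caused by bounded, zero-mean i.i.d. offline noise of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability bound of Li and Yin (2026) for data-enabled moving horizon estimation (MHE) with a learned Koopman lifting contains an offset determined by the size of the offline measurement noise. We show that this part of the offset can be driven to zero at a fixed noise level. The system and the learned maps are assumed Lipschitz, and we impose a detectability condition and a uniform one-step excitation condition. The offline data are collected in open loop with bounded, zero-mean, independent and identically distributed (i.i.d.) noise, whose law is unknown and whose amplitude need not be small. From $T$ transitions we obtain, with high probability, a practically robustly exponentially stable estimator whose noise offset is $O((\ln T)^{-1/2})$. Terms due to modeling residuals remain. One trajectory suffices, and no mixing property is needed. The rate is minimax optimal over the datasets covered, which include collections of separate transitions. For a single trajectory we prove a lower bound of order $1/(\ln T\ln\ln T)$ on the rate. This excludes polynomial rates but leaves a gap in the exponent.

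*Keywords:* data-enabled state estimation, moving horizon estimation, Koopman surrogate, errors in variables, minimax rate.

## 1. Introduction

Feedback control and monitoring often require states that cannot be measured during operation. MHE estimates them by fitting a trajectory to recent inputs and outputs. With a known model, its robust stability follows from nonlinear detectability (Knüfer and Müller (2023), Schiller et al. (2023)).

Data-enabled MHE replaces the model by recorded trajectories. For linear systems, Wolff et al. (2024) used the fundamental lemma of Willems et al. (2005) and proved practical stability under bounded offline noise. Duan et al. (2026) studied stochastic noise and reported an $O(T^{-1/2})$ gap to model-based MHE, again for linear systems. For nonlinear systems, Li and Yin (2026) combined the fundamental lemma with a learned linear parameter-varying (LPV) Koopman surrogate. The offset in their Theorem 2 is a class-$\mathcal K$ function of a number that is at least the offline noise bound. The later kernel-based MHE of Huang et al. (2026) also retains an error term proportional to a bound on the offline errors. Neither nonlinear result shows that more data remove the effect of the noise. The obstacle is that zero-mean noise produces a bias after passing through a nonlinear lifting.

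Removing this bias is a deconvolution problem. Lalley (1999) recovered hyperbolic orbits from sufficiently small bounded noise. Schennach and Hu (2013) and Gassiat et al. (2022) showed that dependence between observed components can make an unknown noise law identifiable. The rates of Gassiat et al. (2022) concern independent samples from a fixed class of signal laws satisfying a dependence condition; see also Capitao-Miniconi et al. (2023). Here we need a bound that is uniform over all trajectories of a Lipschitz system.

To obtain such a bound, we reweight the recorded transitions by an exponential factor. A suitable factor concentrates the underlying states near one point, so that their measured successors reveal the noise law up to a small blur. A linear program then removes the noise from the empirical distribution of the transitions. The denoised data replace the Hankel matrices in an MHE scheme in the lifted space.

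Our main result, Theorem 2, gives an error bound of the type stated by Li and Yin (2026). Under the conditions listed in the abstract, its noise offset is $O((\ln T)^{-1/2})$. For arbitrary bounded noise, that offset is linear in the noise bound. Controllability is not required. The analysis also accounts for the dependence of the scheduling parameter on the estimated state, which cannot be neglected (Remark 3).

Finally, two planar examples give lower bounds valid for every estimator. They show that the rate is optimal when separate transitions are allowed, and that a logarithmic rate is unavoidable even for one trajectory.

## 2. Preliminaries

### 2.1 Notation

The symbol $(a,b)$ denotes a stacked vector, $\|\cdot\|$ the Euclidean or spectral norm, and $\otimes$ the Kronecker product. A tilde marks a noisy measurement, the superscript "o" marks offline data, and the superscript "+" marks a successor.

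The probability measures on a set $S$ form $\mathcal P(S)$. We write $\delta_\zeta$ for a point mass, $*$ for convolution, and $\operatorname{Var}$ for the trace of the covariance. The 1-Wasserstein distance $W(\rho,\rho')$ is the least mean distance under a coupling of $\rho$ and $\rho'$. Equivalently, it is the supremum of $\int g\,d(\rho-\rho')$ over 1-Lipschitz $g$. In particular,
$$
W(\rho*\pi,\rho)\le\int\|\zeta\|\,d\pi(\zeta).\tag{1}
$$
For a compactly supported signed measure $\rho$, let $|\rho|_m$ be the maximum of $|\int g\,d\rho|$ over monomials $g$ of total degree at most $m$.

### 2.2 System description

Consider
$$
x_{k+1}=f(x_k,u_k),\qquad y_k=Cx_k,\tag{2}
$$
where $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are known compact convex sets. The Lipschitz map $f:\mathcal X\times\mathcal U\to\mathcal X$ and the matrix $C$ are unknown. Let $L_f$ be a Lipschitz constant of $(f,Cf)$. Online, only $u_k$ and $\tilde y_k=y_k+\varepsilon_{y,k}$ are available.

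The offline data consist of one or several trajectories with $T\ge3$ transitions in total. The inputs are recorded exactly. At every sampling instant, $s=(x,y)$ is measured once as $\tilde s=s+\varepsilon^o$, where $\|\varepsilon^o\|\le\bar\varepsilon$ and $\bar\varepsilon$ is known. For transition $j$, put
$$
s_j=(x_j^o,y_j^o)\in\mathbb R^{n_s},\quad a_j=(s_j,u_j^o)\in\mathbb R^{n_a},\quad \zeta_j=(a_j,s_j^+)\in\mathbb R^{n_\zeta}.
$$
The noise-free and measured empirical distributions are
$$
\mu=\frac1T\sum_{j=1}^T\delta_{\zeta_j},\qquad \tilde\mu=\frac1T\sum_{j=1}^T\delta_{\tilde\zeta_j}.
$$
We suppose that a number $b>0$ is known with $\|(x,Cx,u)\|+\bar\varepsilon\le b$ on $\mathcal X\times\mathcal U$.

**Assumption 1.** The offline noise vectors are i.i.d. with a zero-mean law $\nu$. They are independent of the offline inputs and initial states.

The law $\nu$ need not have a density, and the components of one noise vector may be dependent. Assumption 1 is used only where it is stated.

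### 2.3 LPV Koopman surrogate

Following Iacob et al. (2024) and Li and Yin (2026), we are given a lifting $\psi:\mathcal X\to\mathbb R^{n_z}$, a reconstruction matrix $D$, and a scheduling map $\lambda$. The map $\lambda$ is defined on $\mathcal Z\times\mathcal U$, where $\mathcal Z\supseteq\psi(\mathcal X)$ is compact. With $z_k=\psi(x_k)$ and
$$
\phi(z,u)=\big(z,\ u,\ \lambda(z,u)\otimes u\big),
$$
the surrogate is
$$
z_{k+1}=[A\ \ B]\,\phi(z_k,u_k)+w_k,\quad y_k=CDz_k+d_k,\quad x_k=Dz_k+r_k.\tag{3}
$$
The matrices $A$ and $B$ are unknown, and $w_k,d_k,r_k$ are modeling residuals. The surrogate is *exact* if these vanish identically. Put
$$
E_k=\|w_k\|+\|d_k\|+\|\varepsilon_{y,k}\|,\qquad \bar E^o=\frac1T\sum_{j=1}^T\big(\|w_j^o\|+\|d_j^o\|\big),
$$
where $\bar E^o$ is evaluated on the noise-free offline transitions.

**Assumption 2.** The maps $\psi$ and $\lambda$ are Lipschitz.

This holds for ReLU networks. Let $L_\psi$ and $L_\phi$ be Lipschitz constants of $\psi$ and $\phi$.

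### 2.4 Problem formulation

We seek an MHE scheme that does not identify $A$, $B$ or $C$, and for which the contribution of the offline noise to the error bound tends to zero as $T\to\infty$ with $\bar\varepsilon$ fixed. We also ask how fast this contribution can decrease.

## 3. Trajectory-based representation from denoised data

### 3.1 Denoising the offline transitions

The following construction does not involve $\psi$, $\lambda$ or $D$. We divide the data and $\bar\varepsilon$ by $b$, and scale the result back at the end. Hence we may take $b=1$. Put
$$
R=\frac{\ln T}{12},\quad m=\Big\lfloor\frac{\ln T}{8\ln\ln T}\Big\rfloor,\quad \tau=T^{-1/7},\quad
\mathcal T=\{t\in n_a^{-1/2}\mathbb Z^{n_a}:\|t\|\le R\}.
$$
For $\sigma\in\mathcal P(\mathbb R^{n_s})$, let $\sigma^\sharp=\sigma\times\delta_0\times\sigma$ be the product measure in the coordinates $(s,u,s^+)$.

*Step 1: calibration.* For $t\in\mathcal T$, form
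$$
\tilde\nu_t=\frac{\sum_j e^{t^\top\tilde a_j}\,\delta_{\tilde s_j^+}}{\sum_j e^{t^\top\tilde a_j}}.
$$
Choose $\hat t$ to minimize $\operatorname{Var}(\tilde\nu_t)$. Let $\hat\nu$ be $\tilde\nu_{\hat t}$ translated to have mean zero.

*Step 2: deconvolution.* Solve
$$
\min_{\mu',\pi'}\ \int\|\zeta\|\,d\pi'\qquad\text{s.t.}\qquad |\mu'*\hat\nu^\sharp-\tilde\mu*\pi'|_m\le\tau\tag{4}
$$
over $\mu'\in\mathcal P([-1,1]^{n_\zeta})$ and $\pi'\in\mathcal P([-2,2]^{n_\zeta})$. The variable $\pi'$ accounts for the blur left by Step 1.

Problem (4) is a linear program over measures with finitely many constraints. The pair $(\tilde\mu,\hat\nu^\sharp)$ is feasible, and a minimizer $(\mu^*,\pi^*)$ exists by weak compactness. Only moments of $\mu'$ of degree at most $m$ enter (4). By Carathéodory's theorem, we may therefore take $\mu^*$ to have at most $\binom{m+n_\zeta}{m}$ atoms.

*Step 3: safeguard.* Keep $\mu^*$ if $W(\mu^*,\tilde\mu)\le3\bar\varepsilon$, and otherwise use $\tilde\mu$. Project the state and input components of every atom onto the (scaled) sets $\mathcal X$ and $\mathcal U$. Call the result $\hat\mu$.

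Two lemmas are needed. The first is a finite-grid form of the principle that exponential tilts reduce covariance, which is familiar from stochastic localization (Eldan (2020)).

**Lemma 1.** Suppose that $\|a_j\|\le1$ for all $j$ and $R\ge1$. Put $\varpi_j(t)=e^{t^\top a_j}/\sum_ie^{t^\top a_i}$. Then some $t\in\mathcal T$ satisfies
$$
\operatorname{Var}\Big(\sum_j\varpi_j(t)\delta_{a_j}\Big)\le \frac{6n_a}{R}.
$$

**Proof.** The gradient and Hessian of $\Lambda(t)=\ln\sum_je^{t^\top a_j}$ are the mean and covariance of the weighted points. The function $\Lambda(t)-\|t\|^2/R$ attains its maximum at some $t^*$. The first-order condition gives $\|t^*\|\le R/2$. The second-order condition bounds the variance at $t^*$ by $2n_a/R$.

There is a lattice point $t$ with $\|t-t^*\|\le1/2$, and it belongs to $\mathcal T$. Its weights satisfy $\varpi_j(t)\le e\,\varpi_j(t^*)$. The variance is the least second moment about a point, so it increases by at most the factor $e<3$. $\square$

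The second lemma collects moment estimates. The comparison in (c) is standard; see Kong and Valiant (2017) and, for its use in deconvolution, Wu and Yang (2020).

**Lemma 2.** Let $\rho$ be a compactly supported signed measure on $\mathbb R^n$, and let $m\ge1$.

(a) If $\sigma\in\mathcal P([-r,r]^n)$, then $|\rho*\sigma|_m\le(1+r)^m|\rho|_m$.

(b) If $\sigma\in\mathcal P([-1,1]^n)$, then $|\rho|_m\le3^m m!\,|\rho*\sigma|_m$.

(c) There is a constant $c_n$ such that all $\sigma,\sigma'\in\mathcal P([-3,3]^n)$ satisfy $W(\sigma,\sigma')\le c_n/m+c_n^m|\sigma-\sigma'|_m$.

**Proof.** With multi-indices denoting moments,
$$
(\rho*\sigma)_\gamma=\sum_{\beta\le\gamma}\binom\gamma\beta\rho_\beta\,\sigma_{\gamma-\beta}.
$$
This proves (a).

For (b), put $\eta=|\rho*\sigma|_m$. We claim that the moments of $\rho$ of degree $j\le m$ are bounded by $3^jj!\,\eta$. This is clear for $j=0$. For $j\ge1$, solving the identity for $\rho_\gamma$ and using induction gives
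$$
|\rho_\gamma|\le\eta\Big(1+\sum_{i<j}\binom ji3^ii!\Big)\le\eta\big(1+(e^{1/3}-1)3^jj!\big)\le3^jj!\,\eta.
$$

For (c), let $g$ be 1-Lipschitz with $g(0)=0$. By Jackson's theorem (Newman and Shapiro (1964)), a polynomial of total degree at most $m$ approximates $g$ uniformly on the cube within $c/m$, where $c$ depends only on $n$. This polynomial is bounded on $[-1,1]^n$ by a constant depending only on $n$. The same is therefore true of its at most $(m+1)^n$ tensor Chebyshev coefficients.

The absolute monomial coefficients of a tensor Chebyshev polynomial of total degree at most $m$ sum to at most $3^m$. Those of the approximating polynomial thus sum to at most $c_n^m$. Integration against $\sigma-\sigma'$ proves (c). $\square$

The next theorem uses only the Lipschitz continuity of the dynamics and the stated properties of the noise. It places no condition on how the offline states are distributed.

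**Theorem 1.** Consider offline data of the Lipschitz system (2), as described in Section 2.2. There is a constant $c_0$, depending only on $n_\zeta$, such that the following holds.

(i) For every noise realization bounded by $\bar\varepsilon$, we have $W(\hat\mu,\mu)\le5\bar\varepsilon$.

(ii) Under Assumption 1, with probability at least $1-\exp(-T^{1/4})$,
$$
W(\hat\mu,\mu)\le\omega_T:=\min\Big\{5\bar\varepsilon,\ \frac{c_0b(1+L_f)}{\sqrt{\ln T}}\Big\}.\tag{5}
$$

(iii) If in addition $\nu$ is known and is used in place of $\hat\nu$, then (ii) holds with $\omega_T=\min\{5\bar\varepsilon,\ c_0b\ln\ln T/\ln T\}$.

**Proof.** We keep the normalization $b=1$.

**(I) Safeguard.** Pairing corresponding transitions gives $W(\tilde\mu,\mu)\le\sqrt2\,\bar\varepsilon$. If $\mu^*$ is kept, then $W(\mu^*,\mu)\le(3+\sqrt2)\bar\varepsilon$. If it is rejected, then
$$
W(\mu^*,\mu)>(3-\sqrt2)\bar\varepsilon\ge W(\tilde\mu,\mu).
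$$
The final projection is nonexpansive and fixes $\mu$. Consequently,
$$
W(\hat\mu,\mu)\le\min\{5\bar\varepsilon,\ W(\mu^*,\mu)\}.\tag{6}
$$
This proves (i). Since $\bar\varepsilon\le1$, it also proves (ii) and (iii) on any bounded range of $T$, after enlarging $c_0$. From now on, $T$ exceeds a threshold depending only on $n_\zeta$. In particular, $R\ge1$ and $m\ge2$.

**(II) Concentration.** Condition on the noise-free data. For $t\in\mathcal T$ and a monomial $g$ of degree at most $m$, put
$$
S(t,g)=\frac1T\sum_je^{t^\top\tilde a_j}g(\tilde\zeta_j).
$$
This is a function of at most $2T$ independent noise vectors. Each vector enters at most two summands, and each summand is bounded by $e^R=T^{1/12}$. Changing one vector changes $S$ by at most $c_i=4T^{-11/12}$. The bounded-differences inequality (McDiarmid (1989)) states that
$$
\Pr(|S-\mathbb ES|>r)\le2\exp\Big(-2r^2\Big/\sum_ic_i^2\Big).
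$$
For $r=T^{-1/4}/2$, the right-hand side is at most $2\exp(-T^{1/3}/64)$. The number of pairs $(t,g)$ is bounded by a polynomial in $\ln T$. With probability at least $1-\exp(-T^{1/4})$, all deviations are therefore at most $r$. We work on this event.

Since $S(t,1)\ge T^{-1/12}$ and $|\mathbb ES(t,g)|\le\mathbb ES(t,1)$,
$$
\left|\frac{S(t,g)}{S(t,1)}-\frac{\mathbb ES(t,g)}{\mathbb ES(t,1)}\right|\le2rT^{1/12}=T^{-1/6}=:\eta.
$$
The two noise vectors of a transition are independent. If $g$ depends only on $s^+$, the factor $\mathbb E e^{t^\top(\varepsilon^o,0)}$ thus cancels from the ratio of expectations. Define $\sigma_t=\sum_j\varpi_j(t)\delta_{s_j^+}$. Taking first $t=0$, and then $g$ depending only on $s^+$, we obtain
$$
|\tilde\mu-\mu*\nu^\sharp|_m\le\eta,\qquad |\tilde\nu_t-\nu*\sigma_t|_m\le\eta\quad(t\in\mathcal T).\tag{7}
$$

**(III) Accuracy of the calibration.** By (7),
$$
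|\operatorname{Var}(\tilde\nu_t)-\operatorname{Var}(\nu)-\operatorname{Var}(\sigma_t)|\le3n_s\eta.
$$
A variance equals half the mean squared distance between two independent samples, and $\|s_i^+-s_j^+\|\le L_f\|a_i-a_j\|$. Lemma 1 and the choice of $\hat t$ now give
$$
\operatorname{Var}(\sigma_{\hat t})\le6n_aL_f^2/R+6n_s\eta.
$$
Let $\sigma$ be obtained from $\sigma_{\hat t}$ by the translation that turns $\tilde\nu_{\hat t}$ into $\hat\nu$. Since $\nu$ has mean zero, (7) bounds the norm of the mean of $\sigma$ by $\sqrt{n_s}\,\eta$. The measure $\pi=\sigma^\sharp$ belongs to $\mathcal P([-2,2]^{n_\zeta})$ and satisfies
$$
\int\|\zeta\|\,d\pi\le\Big(\frac{12n_aL_f^2}{R}+14n_s\eta\Big)^{1/2}\le12L_f\sqrt{\frac{n_a}{\ln T}}+\sqrt{14n_s\eta}.\tag{8}
$$
Lemma 2(a) and (7) give $|\hat\nu-\nu*\sigma|_m\le2^m\eta$. Both measures are supported in $[-2,2]^{n_s}$, so their moments of degree at most $m$ are bounded by $2^m$. Moments of product measures factor, and hence
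$$
|\hat\nu^\sharp-\nu^\sharp*\pi|_m\le2\cdot4^m\eta.\tag{9}
$$

**(IV) Cancellation of the noise.** Let $(\mu',\pi')$ be any pair in the domain of (4). By (7), (9) and Lemma 2(a),
$$
\big|(\mu'*\hat\nu^\sharp-\tilde\mu*\pi')-(\mu'*\pi-\mu*\pi')*\nu^\sharp\big|_m\le(2\cdot8^m+3^m)\eta\le\tau,\tag{10}
$$
because $8^m=T^{o(1)}$. Taking $(\mu',\pi')=(\mu,\pi)$ shows that this pair is feasible. Thus $\int\|\zeta\|\,d\pi^*\le\int\|\zeta\|\,d\pi$.

Taking $(\mu',\pi')=(\mu^*,\pi^*)$ in (10), and using its feasibility and Lemma 2(b), gives
$$
|\mu^**\pi-\mu*\pi^*|_m\le2\cdot3^mm!\,\tau.
$$
We have $m!\le m^m\le T^{1/8}$. Lemma 2(c), followed by two applications of (1), yields
$$
W(\mu^*,\mu)\le2\int\|\zeta\|\,d\pi+\frac{c_{n_\zeta}}m+T^{-1/56+o(1)},\tag{11}
$$
where the $o(1)$ depends only on $T$ and $n_\zeta$. Equations (6), (8) and (11) prove (ii).

If $\hat\nu=\nu$, then (9) holds with $\pi=\delta_0$. In that case (6) and (11) prove (iii). $\square$

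### 3.2 Representation of the surrogate

Define a lifted transition by $\chi(z,u,z^+,y)=(\phi(z,u),z^+,y)$. Let $K$ be the matrix that maps a vector $(\phi,z^+,y)$, where $\phi$ has first block $z$, to
$$
\big(z^+-[A\ \ B]\phi,\ \ y-CDz\big).
$$
Put $\kappa=\|K\|\ge1$. For $\zeta=(x,y,u,x^+,y^+)$, define
$$
\Psi(\zeta)=\chi(\psi(x),u,\psi(x^+),y),
$$
and let $L_\Psi$ be a Lipschitz constant of $\Psi$.

Write $\hat\mu=\sum_iq_i\delta_{\hat\zeta_i}$ with $q_i>0$. The matrix $\hat{\mathcal H}$ with columns $q_i\Psi(\hat\zeta_i)$ replaces the Hankel matrices. For $\lambda_\alpha\ge0$, define
$$
J(\chi)=\min_\alpha\big\{\|\chi-\hat{\mathcal H}\alpha\|+\lambda_\alpha\|\alpha\|_\infty\big\}.\tag{12}
$$
This function is convex and 1-Lipschitz, and it is computed from data.

**Assumption 3.** There is $\bar\ell<\infty$ such that, for every online time $k$, some $\alpha\in\mathbb R^T$ satisfies
$$
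\phi(z_k,u_k)=\frac1T\sum_j\alpha_j\phi_j^o,\qquad\|\alpha\|_\infty\le\bar\ell,
$$
where $\phi_j^o=\phi(\psi(x_j^o),u_j^o)$.

**Remark 1.** Suppose that $\|\phi\|\le\bar\phi$ and $G=T^{-1}\sum_j\phi_j^o\phi_j^{o\top}\succeq\underline g I$ with $\underline g>0$. The choice $\alpha_j=\phi_j^{o\top}G^{-1}\phi(z_k,u_k)$ gives $\bar\ell=\bar\phi^2/\underline g$. Positive definiteness of $G$ follows from the rank condition in Theorem 1(i) of Li and Yin (2026), and it involves only one-step data. Whenever we speak of a rate in $T$, we hold $\bar\ell$ fixed unless its growth is stated.

**Proposition 1.** Let Assumptions 2 and 3 hold, and let $\lambda_\alpha\ge\bar E^o+L_\Psi W(\hat\mu,\mu)$. Then:

(i) $\|K\chi\|\le\kappa J(\chi)$ for every vector $\chi$.

(ii) Every online transition $\chi_k=\chi(z_k,u_k,z_{k+1},\tilde y_k)$ satisfies $J(\chi_k)\le E_k+2\bar\ell\lambda_\alpha$.

**Proof.** We have
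$$
\int\|K\Psi\|\,d\hat\mu\le\bar E^o+\kappa L_\Psi W(\hat\mu,\mu)\le\kappa\lambda_\alpha.
$$
Hence $\|K\hat{\mathcal H}\alpha\|\le\kappa\lambda_\alpha\|\alpha\|_\infty$ for every $\alpha$. The triangle inequality gives (i).

For (ii), take $\alpha$ from Assumption 3 and put $v=T^{-1}\sum_j\alpha_j\Psi(\zeta_j)$. The $\phi$-block of $\chi_k-v$ vanishes, so
$$
\|\chi_k-v\|=\|K(\chi_k-v)\|\le E_k+\bar\ell\bar E^o.
$$
Let $(\Gamma_{ij})$ be an optimal coupling of $\hat\mu$ and $\mu$, with row sums $q_i$ and column sums $1/T$. Put $\hat\alpha_i=q_i^{-1}\sum_j\Gamma_{ij}\alpha_j$. Then $\|\hat\alpha\|_\infty\le\bar\ell$ and
$$
\|\hat{\mathcal H}\hat\alpha-v\|\le\sum_{i,j}\Gamma_{ij}|\alpha_j|\,\|\Psi(\hat\zeta_i)-\Psi(\zeta_j)\|\le\bar\ell L_\Psi W(\hat\mu,\mu).
$$
Using $\hat\alpha$ in (12) proves (ii). $\square$

## 4. Data-enabled moving horizon estimation with denoised data

This section formulates the estimator and proves the main result. The maps $\psi$, $\lambda$ and the matrix $D$ may be trained as in Li and Yin (2026). They may even be trained on the data used in Section 3.1, because the event in Theorem 1 does not depend on them.

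### 4.1 MHE in the lifted space

Choose a compact set $\hat{\mathcal Z}\subseteq\mathcal Z$ such that every point of $\psi(\mathcal X)$ is within distance $h\ge0$ of $\hat{\mathcal Z}$. Given a prior $\bar x_0\in\mathcal X$, set $\hat z^*_{0|0}=\psi(\bar x_0)$. At time $k\ge1$, put $i=\min\{k,N\}$ and minimize
$$
V_k=c_z\xi^i\|\hat z_{k-i|k}-\hat z^*_{k-i|k-i}\|
+\lambda_c\sum_{j=k-i}^{k-1}J\big(\chi(\hat z_{j|k},u_j,\hat z_{j+1|k},\tilde y_j)\big)\tag{13}
$$
over $\hat z_{k-i|k},\ldots,\hat z_{k|k}\in\hat{\mathcal Z}$. The parameters $N,c_z,\xi,\lambda_c$ are specified in Section 4.2. A minimizer exists by compactness and is marked by a star. The estimate $\hat x_{k|k}$ is the projection of $D\hat z^*_{k|k}$ onto $\mathcal X$.

**Remark 2.** If $\lambda(\cdot,u)$ is affine and $\mathcal Z$ is convex, take $\hat{\mathcal Z}=\mathcal Z$ and $h=0$. Then (13) is a convex program. This covers input-dependent scheduling and bilinear surrogates.

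For a general scheduling map, take $\hat{\mathcal Z}$ to be the image under $\psi$ of a grid with $O(h^{-n_x})$ points. Then (13) is a shortest-path problem whose edge costs are the convex programs (12). Standard dynamic programming solves it globally, but its size is exponential in $n_x$.

### 4.2 Stability analysis

In the following detectability condition, each of the two sequences generates its own scheduling parameter.

**Assumption 4.** There are $c_z,c_w>0$, $\xi\in(0,1)$, $\Delta\ge0$ and $N\ge1$ with $2c_z\xi^N<1$ such that the following holds. For $1\le i\le N$, all inputs in $\mathcal U$, and any two sequences $z_0,\ldots,z_i$ and $z_0',\ldots,z_i'$ in $\mathcal Z$,
$$
\|z_i-z_i'\|\le c_z\xi^i\|z_0-z_0'\|+c_w\sum_{j<i}\big(\|w_j\|+\|w_j'\|+\|CD(z_j-z_j')\|\big)+\Delta.\tag{14}
$$
Here $w_j=z_{j+1}-[A\ \ B]\phi(z_j,u_j)$, and $w_j'$ is defined in the same way from $z'$.

**Proposition 2.** Under Assumption 2, each of the following conditions implies Assumption 4.

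(i) The scheduling map does not depend on $z$, and $(A,CD)$ is detectable. In this case $\Delta=0$.

(ii) We have $\mathcal Z=\psi(\mathcal X)$, and there are $c_x,c_y,\Delta_0\ge0$ and $\xi\in(0,1)$ such that any two trajectories of (2) with a common input satisfy
$$
\|x_i-x_i'\|\le c_x\xi^i\|x_0-x_0'\|+c_y\sum_{j<i}\|C(x_j-x_j')\|+\Delta_0\qquad(i\ge1).\tag{15}
$$
In this case $\Delta$ is at most a constant times $\Delta_0+\bar w+\bar r$. Here $\bar w$ and $\bar r$ are the suprema over $\mathcal X\times\mathcal U$ of the residual norms $\|w\|$ and $\|r\|$ in (3).

**Proof.** For (i), choose $L$ such that $A-LCD$ is Schur. The difference $v_j=z_j-z_j'$ satisfies
$$
v_{j+1}=(A-LCD)v_j+LCDv_j+w_j-w_j'.
$$
Iteration gives (14) for every $i$, and we take $N$ large.

For (ii), put $c_z=1+L_\psi c_x\|D\|$ and fix $N$ with $2c_z\xi^N<1$. Write $z_j=\psi(x_j)$ with $x_j\in\mathcal X$. Then
$$
\|x_{j+1}-f(x_j,u_j)\|\le\|D\|(\|w_j\|+\bar w)+2\bar r.
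$$
Since $f$ is Lipschitz, for $j\le N$ the point $x_j$ differs from the exact trajectory starting at $x_0$ by at most a constant times $\sum_{l<j}\|w_l\|+\bar w+\bar r$. The same holds for the primed sequence. Apply (15) to the two exact trajectories and use
$$
\begin{aligned}
\|z_i-z_i'\|&\le L_\psi\|x_i-x_i'\|,\\
\|x_0-x_0'\|&\le\|D\|\,\|z_0-z_0'\|+2\bar r,\\
\|C(x_j-x_j')\|&\le\|CD(z_j-z_j')\|+2\|C\|\bar r.
\end{aligned}
$$
This gives (14) with the stated $\Delta$. $\square$

**Remark 3.** Li and Yin (2026) assume only detectability of $(A,CD)$. Their proof compares trajectories with a common scheduling sequence, whereas their estimator evaluates the scheduling map at estimated states. With state-dependent scheduling, their assumption is not sufficient.

To see this, take $x^+=xu$ and $C=0$ on $\mathcal X=\mathcal U=[-1,1]$. The surrogate with $\psi(x)=x$, $\lambda(z,u)=z$, $A=0$ and $B=[0\ \ 1]$ is exact, controllable and detectable. The augmented input $(u,xu)$ can be made persistently exciting of any order. Indeed, the entries of a window are distinct monomials in its first state and its inputs, and these variables can be varied over an open set in successive separated windows. With noise-free data, the stated bound would imply convergence. However, for $u\equiv1$, the constant states $1$ and $-1$ are indistinguishable.

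**Remark 4.** A condition of the form (15) is necessary for a bound of the type stated by Li and Yin (2026), valid for all initial states, priors and online noises. The argument is the usual one (Allan et al. (2021)). Give the estimator the prior $x_0'$ and the measurements $Cx_j'$. These are explained by $x'$ without noise, and by $x$ with noise $C(x_j'-x_j)$. Add the two error bounds at time $i-1$ and apply the Lipschitz map $f$. This gives (15), with $\Delta_0$ proportional to the offset and residual terms of the bound.

We can now state the main result. It uses the Lipschitz, excitation and detectability conditions above. The i.i.d. assumption is needed only in case (ii).

**Theorem 2.** Consider the Lipschitz system (2) with offline noise bounded by $\bar\varepsilon$, and let Assumptions 2–4 hold. Tune (12) and (13) so that
$$
\lambda_c\ge2\kappa c_w,\qquad\lambda_\alpha\ge\bar E^o+L_\Psi\,\omega,
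$$
with $\omega$ as specified below. Put $\theta=(2c_z\xi^N)^{1/N}<1$. There are constants $\gamma_z,\gamma_w,\gamma_0$, depending only on $c_z,c_w,\xi,N,\lambda_c,L_\psi,L_\phi$ and $\|D\|$, such that
$$
\begin{aligned}
\|x_k-\hat x_{k|k}\|\le{}&\gamma_z\theta^k\|x_0-\bar x_0\|
+\gamma_w\sum_{j=0}^{k-1}\theta^{k-1-j}\big(\|w_j\|+\|d_j\|+\|\varepsilon_{y,j}\|\big)\\
&+\gamma_0\big(\bar\ell\lambda_\alpha+h+\Delta\big)+\|r_k\|
\end{aligned}\tag{16}
$$
for all $k\ge0$, in each of the following cases.

(i) With $\omega=5\bar\varepsilon$, the bound holds for every offline noise realization.

(ii) Under Assumption 1, with $\omega=\omega_T$ from Theorem 1, the bound holds with probability at least $1-\exp(-T^{1/4})$. The same event serves for all priors, all online noises, and all online trajectories satisfying Assumption 3.

**Proof.** By Theorem 1, Proposition 1 applies surely in case (i), and with the stated probability in case (ii). The remaining argument is deterministic. It follows the usual comparison of cost bounds in MHE (Knüfer and Müller (2023), Wolff et al. (2024)). Put $e_k=\|z_k-\hat z^*_{k|k}\|$ and $i=\min\{k,N\}$. Sums without limits run over $j=k-i,\ldots,k-1$.

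**(I) Lower and upper bounds for the optimal cost.** Let $\hat\chi_j$ be the lifted transitions of the minimizer, and write $K\hat\chi_j=(\hat w_j,\hat d_j)$. Proposition 1(i) gives $\|\hat w_j\|+\|\hat d_j\|\le2\kappa J(\hat\chi_j)$. Therefore
$$
V_k^*\ge c_z\xi^i\|\hat z^*_{k-i|k}-\hat z^*_{k-i|k-i}\|+c_w\sum_j\big(\|\hat w_j\|+\|\hat d_j\|\big).\tag{17}
$$
For a feasible sequence, replace every true $z_j$ by a point of $\hat{\mathcal Z}$ within distance $h$. This changes each lifted transition by at most $(L_\phi+1)h$. Since $J$ is 1-Lipschitz, Proposition 1(ii) gives
$$
V_k^*\le c_z\xi^i(e_{k-i}+h)+\lambda_c\sum_j\big(E_j+2\bar\ell\lambda_\alpha+(L_\phi+1)h\big).\tag{18}
$$

**(II) Contraction of the estimation error.** We have
$$
CD(z_j-\hat z^*_{j|k})=\hat d_j-d_j-\varepsilon_{y,j}.
$$
Apply (14) to the true and estimated sequences, and use (17). This gives
$$
e_k\le c_z\xi^ie_{k-i}+V_k^*+c_w\sum_jE_j+\Delta.
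$$
Substituting (18), we obtain
$$
e_k\le2c_z\xi^ie_{k-i}+(c_w+\lambda_c)\sum_jE_j+\Omega,\tag{19}
$$
where
$$
\Omega=2N\lambda_c\bar\ell\lambda_\alpha+\big(c_z+N\lambda_c(L_\phi+1)\big)h+\Delta.
$$

**(III) Iteration.** For $k\ge1$, write $k=i_0+qN$ with $1\le i_0\le N$. Apply (19) $q$ times with $i=N$, and once with $i=i_0$. Each full block contributes the factor $\theta^N$. Hence
$$
e_k\le\theta^{-N}\Big(\max\{1,2c_z\}\theta^ke_0+(c_w+\lambda_c)\sum_{j=0}^{k-1}\theta^{k-1-j}E_j\Big)+\frac{\Omega}{1-\theta^N}.
$$
This also holds for $k=0$. Finally, $e_0\le L_\psi\|x_0-\bar x_0\|$ and $\|x_k-\hat x_{k|k}\|\le\|D\|e_k+\|r_k\|$. These inequalities prove (16). $\square$

With $\lambda_\alpha=\bar E^o+L_\Psi\omega_T$, the offline noise enters (16) only through $\gamma_0\bar\ell L_\Psi\omega_T$. The offline modeling residuals enter through their average, rather than through the sum of $T$ powers of $\|A\|$ used by Li and Yin (2026).

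In particular, suppose that the surrogate is exact, $\Delta=0$, $h\le\omega_T$, and the online noise tends to zero. Case (ii) then gives
$$
\limsup_{k\to\infty}\|x_k-\hat x_{k|k}\|\le\gamma_0(\bar\ell L_\Psi+1)\,\omega_T=O\Big(\frac{1+\bar\ell}{\sqrt{\ln T}}\Big)\tag{20}
$$
for every fixed offline noise amplitude.

## 5. Applications to planar systems: limits on the rate

This section shows that the slow rate in (20) is a property of the problem. An estimator now means any measurable rule that uses the offline data, the prior, and the online inputs and outputs. The bounds are worst-case statements, so the examples may depend on $T$.

**Theorem 3.** Fix $\bar\varepsilon\in(0,1/2]$. There are $c>0$ and $T_1$, depending only on $\bar\varepsilon$, such that the following holds for $T\ge T_1$.

In each case below there are two planar systems with common $\mathcal X,\mathcal U,C,\psi,\lambda,D$. They have exact surrogates and satisfy Assumptions 2 and 4 with $\Delta=0$. Their size, Lipschitz and detectability constants, and an upper bound on $\kappa$, can be chosen independently of $T$.

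For every estimator, one can choose one of the two systems, its offline initial states, noise bounded by $\bar\varepsilon$ and satisfying Assumption 1, and a noise-free online trajectory, so that the stated error bound holds with probability at least $1/3$.

(i) The data are $T$ separate transitions, the noise law is unknown, $\bar\ell\le1/c$, and
$$
\limsup_{k\to\infty}\|x_k-\hat x_{k|k}\|\ge c/\sqrt{\ln T}.
$$

(ii) The data form one trajectory, the noise law is known, $\bar\ell\le(\ln\ln T)/c$, and
$$
\limsup_{k\to\infty}\|x_k-\hat x_{k|k}\|\ge c/\ln T.
$$

**Proof.** In both examples, $\mathcal U=\{1\}$, $C=[1\ \ 0]$, $\psi(x)=x$, $\mathcal Z=\mathcal X$, $D=I$ and $\bar x_0=0$. The two systems are indexed by $\iota\in\{0,1\}$. We write $x=(x_1,x_2)$ when the time index is suppressed.

We use Le Cam's two-point method. Suppose that two online trajectories have the same outputs, and that the upper limit of their distance is $g>0$. The two events on which the upper limit of the estimation error is below $g/2$ are then disjoint. If the two offline laws have total variation distance $o(1)$, one system has error at least $g/2$ with probability at least $1/2-o(1)$. We randomize the offline initial states and fix them afterwards by averaging.

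**(I) Separate transitions.** This example adapts the classical Gaussian ambiguity in errors-in-variables models (Reiersøl (1950)). Let $\mathcal X=[-1,1]^2$, and let $\lambda(x)$ clip each coordinate to $[-1/2,1/2]$. Put $x^+=F_\iota\lambda(x)u$, where
$$
F_0=\begin{bmatrix}0&\sqrt2\\1/\sqrt2&0\end{bmatrix},\qquad
F_1=\begin{bmatrix}0&1/\sqrt2\\\sqrt2&0\end{bmatrix}.
$$
The coordinate $x_2^+$ is a $\sqrt2$-Lipschitz function of the output, and $x_1^+$ is a $\sqrt2$-Lipschitz function of $x_2$. Hence (14) holds with $N=2$, $c_z=8$, $\xi=1/5$, $c_w=3$ and $\Delta=0$.

Put
$$
\varrho=\frac{\bar\varepsilon}{6\sqrt{\ln T}},\qquad \Sigma_0=\varrho^2\operatorname{diag}(2,1),\qquad \Sigma_1=\varrho^2\operatorname{diag}(1,2).
$$
First ignore clipping. Under system $\iota$, draw independent initial states from $\mathcal N(0,\Sigma_\iota)$ and independent state noises from $\mathcal N(0,\Sigma_{1-\iota})$. Let the output noise be $C$ times the state noise, as Assumption 1 permits. Direct calculation gives
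$$
F_\iota\Sigma_\iota F_\iota^\top=\Sigma_\iota,\qquad F_0\Sigma_0=F_1\Sigma_1,\qquad\Sigma_0+\Sigma_1=3\varrho^2I.
$$
The measured transitions therefore have the same Gaussian law under both systems.

Now condition each of the $3T$ Gaussian vectors on having norm at most $\bar\varepsilon/2$. Each discarded event has probability at most $\exp(-\bar\varepsilon^2/(16\varrho^2))\le T^{-2}$. Clipping is then inactive, and the noise is i.i.d., centered and bounded by $\bar\varepsilon$. The two offline laws differ by at most $6/T$ in total variation.

Online, use the equilibria $(\varrho,\varrho/\sqrt2)$ and $(\varrho,\sqrt2\varrho)$, respectively. They have the same output and are $\varrho/\sqrt2$ apart.

It remains to check excitation. At all points concerned, $\phi=(x,1,x)$. In the coordinates $x/\varrho$, fix three small discs around affinely independent points. With probability tending to one, each disc contains a fixed positive fraction of the offline initial states. The online equilibrium is an affine combination, with bounded coefficients, of the three sample centroids. Thus $\bar\ell$ is bounded by an absolute constant. Discarding the exceptional event and averaging proves (i).

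**(II) One trajectory.** Put
$$
M=\lceil2\log_2T\rceil,\quad\varrho=\frac1{M\lceil20/\bar\varepsilon\rceil},\quad P=\lceil\log_2(8M)\rceil,\quad\beta=2^{-P}.
$$
Fix Lipschitz functions $g_1,g_2:[0,4]\to[0,1]$ and $g_3:\mathbb R\to[-1,1]$ such that:

- $g_1=0$ on $[0,3/2]$ and $g_1=1$ on $[2,4]$;
- $g_2=1$ on $[1/2,3/4]$ and $g_2=0$ outside $(3/8,1)$;
- $g_3=(-1)^I$ on $[I,I+1/4]$ for every integer $I$.

On $\mathcal X=[0,4]\times[-2,2]$, define the scheduling map by
$$
\lambda_1=g_1(x_1)\big(x_1-\beta-\tfrac12\operatorname{dist}(x_1,\varrho\mathbb Z)\big),\qquad
\lambda_2=g_2(x_1)+\varrho\,g_3(x_1/\varrho)\lambda_1.
$$
The two systems are
$$
x_1^+=2x_1-2\lambda_1u,\qquad x_2^+=\big(\lambda_2-(-1)^\iota\varrho\lambda_1\big)u.
$$
They preserve $\mathcal X$, and their Lipschitz constants are bounded independently of $T$. The successor is a function of the output alone, so Assumption 4 holds with $N=1$ and $\Delta=0$.

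**(II.a) Offline trajectory.** Choose digits $I_1,\ldots,I_T\in\{0,\ldots,M\}$, set $I_n=0$ for $n>T$, and put
$$
Y_n=2+\varrho\sum_{l\ge0}\beta^lI_{n+l}\in[2,3].
$$
The sum over $l\ge1$ is at most $1/7$, and $2/\varrho$ is an even integer. Hence $x_1=Y_n$ implies
$$
x_1^+=2\beta+\operatorname{dist}(Y_n,\varrho\mathbb Z)=\beta Y_{n+1},\qquad g_3(Y_n/\varrho)=(-1)^{I_n}.
$$
Starting from $(\beta Y_1,0)$, the first coordinate therefore runs through the cycles $2^{-P}Y_n,\ldots,Y_n/2,Y_n$.

Under system $\iota$, draw the digits independently with
$$
\Pr(I_n=i)=2^{1-M}\binom Mi\qquad\text{for } i\equiv\iota\pmod 2.
$$
Then $x_2^+=g_2(x_1)$ throughout the record. This equals one at $x_1=Y_n/4$ and zero at the other points of a cycle. The record of $x_2$ is thus the same deterministic sequence for both systems.

The last five regressors of a cycle are
$$
(\tfrac{Y_n}{16},0,1,0,0),\quad(\tfrac{Y_n}8,0,1,0,0),\quad(\tfrac{Y_n}4,0,1,0,1),\quad(\tfrac{Y_n}2,1,1,0,0),\quad(Y_n,0,1,\lambda_1,\lambda_2),
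$$
with $\lambda_1\ge1$. Their entries are bounded, and their determinant has modulus $Y_n\lambda_1/16\ge1/8$. Every possible regressor is therefore a combination of them with bounded coefficients. Averaging over the $\lfloor T/(P+1)\rfloor$ complete cycles gives $\bar\ell=O(P)=O(\ln\ln T)$.

**(II.b) Distance between the offline laws.** Let the three noise components be independent. Each is a sum of $M+1$ independent centered uniform variables of half-width $\bar\varepsilon/(2(M+1))$. The noise vector has norm at most $\bar\varepsilon$. For $i\le M$, the $i$th weak derivative of the component density has $L^1$ norm at most $(4M/\bar\varepsilon)^i$. This follows by placing each derivative on a different uniform factor.

Hold the record of $x_2$ and all digits except $I_n$ fixed. The noise-free record of $x_1$ and $y$ is affine in $I_n$, with a coefficient vector of $\ell_1$ norm at most $4\varrho/(1-\beta)\le5\varrho$. Let $Q_I$ be the density of the noisy record when $I_n$ is replaced by a real number $I$ in this affine expression. The multinomial theorem gives
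$$
\|\partial_I^MQ_I\|_{L^1}\le(20M\varrho/\bar\varepsilon)^M\le1.
$$
The difference between the even and odd mixtures is $2^{1-M}\sum_i(-1)^i\binom MiQ_i$. Up to sign, the sum is an $M$th finite difference, and hence an average of $\partial_I^MQ_I$. Changing the parity law of one digit therefore changes the law of the record by at most $2^{-M}$ in total variation. Changing the $T$ digits successively gives the bound $T2^{-M}\le1/T$.

**(II.c) Online trajectory.** Start both systems at $(2,0)$. They have the same periodic output. After every visit to $x_1=2$, the second coordinate equals $0$ for $\iota=0$ and $2\varrho(2-\beta)$ for $\iota=1$. The states thus differ by at least $3\varrho$ infinitely often. Since $\varrho$ is of order $1/\ln T$, this proves (ii). $\square$

By Theorem 3(i), no estimator can satisfy (20) with $\omega_T$ replaced by $o((\ln T)^{-1/2})$ over the class covered by Theorem 2. By Theorem 3(ii), $\omega_T$ cannot be replaced by $o(1/(\ln T\ln\ln T))$, even for one trajectory and a known noise law. The known-law rate of Theorem 1(iii) is therefore optimal in (20) up to a factor of order $(\ln\ln T)^2$.

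## 6. Conclusion

For Lipschitz systems satisfying the stated detectability and excitation conditions, bounded, zero-mean i.i.d. offline noise does not impose a permanent offset on data-enabled MHE. Its contribution to the error bound decreases as $(\ln T)^{-1/2}$, for any Lipschitz lifting that meets those conditions and without knowledge of the noise law. This rate is optimal when the data may consist of separate transitions.

Several limitations remain. The improvement is asymptotic, the constants are large, and no numerical advantage at moderate data lengths is claimed. For one trajectory and an unknown law, the optimal exponent of $\ln T$ is only shown to lie between $1/2$ and $1$. Tuning requires bounds on the Lipschitz constants, the surrogate matrices, the detectability constants and the mean modeling residual. For non-affine scheduling, the global online solution has a cost exponential in the state dimension. Unbounded noise, offline process noise and closed-loop data collection are not covered by the vanishing-offset result.
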